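# THE BEST FIXED FEATURE MAP FOR SPIKED DATA: EXACT ERROR AND WHEN RANDOM FEATURES ATTAIN IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structure in the inputs can let a random feature model (RFM) outperform linear models without feature learning. We determine how far this can go when the input is a randomly oriented signal plus isotropic Gaussian noise. We minimize the squared error over *all* measurable feature maps of width $k$ that do not depend on the orientation, each with its best readout.

First, let the latent signal have any distribution, with relative amplitude at most $\rho<1/5$ and noise scaled so that the input norm is uninformative. For $k$ at most the input dimension $n$, a one-layer RFM with orthonormal weights and a tuned polynomial activation matches the best feature map once the signal is amplified by $1/(1-4\rho)$.

Second, for single-index labels under a covariance spike $\theta=\mathcal O(\sqrt n)$ with alignment $\alpha$ satisfying $\theta\alpha^2\to\infty$, we compute the limiting optimal error, including at the critical widths $k\asymp(n/\theta)^p$. The standard Gaussian RFM attains it when $\theta=o(\sqrt n)$.

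Third, for every non-affine link, $\mathcal O(n)$ fixed features can improve on the best affine predictor by a constant exactly when $\theta\gtrsim\sqrt n$ and $\theta\alpha^2\gtrsim1$. The main tool is a Cramér–Rao inequality for statistics of low rank.

## 1 INTRODUCTION

The RFM (Rahimi & Recht, 2007) predicts a label from an input $\mathbf x\in\mathbb R^n$ by

$$\boldsymbol\omega^T\sigma(\mathbf F\mathbf x),\tag{1}$$

where $\mathbf F\in\mathbb R^{k\times n}$ is drawn once and only the readout $\boldsymbol\omega$ is trained. On isotropic data in the proportional regime, it behaves like a noisy linear model (Mei & Montanari, 2022; Hu & Lu, 2023). Demir & Doğan (2024) asked when it does better. They studied the spiked covariance model

$$\mathbf x\sim\mathcal N(0,\mathbf I_n+\theta\boldsymbol\gamma\boldsymbol\gamma^T),\qquad y=\sigma_*\Big(\frac{\boldsymbol\xi^T\mathbf x}{\sqrt{1+\theta\alpha^2}}\Big),\qquad \alpha=\boldsymbol\gamma^T\boldsymbol\xi,\tag{2}$$

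with unit vectors $\boldsymbol\gamma,\boldsymbol\xi$. For $\theta\asymp n^\beta$ with $\beta<1/2$, they related the RFM to noisy polynomial models. They then tuned the polynomial numerically and observed gains when $\theta$ and $\alpha$ are large.

The underlying issue is what can be achieved without feature learning. An analysis of (1) cannot settle it, since a deep random network or a hand-designed map might do better. We therefore ask:

*"How small can the error of a fixed feature map of width $k$ be, and do random features reach it?"*

The usual method for bounding all feature maps is dimension counting. It requires the targets to share one input distribution. In (2), the input distribution depends on the unknown direction, which is the very reason anisotropy helps. The readout may also exploit cancellations between features that occur only under that distribution.

We instead treat the prediction as a statistic of two correlated Gaussian objects, the orientation and the input. A map of width $k$ makes this a statistic of rank $k$, and low rank forces a lower bound on its variance. Random features meet this bound up to a correction that vanishes with the relative amplitude of the signal.

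Our contributions, all for squared error and the best readout, are the following.

1. We give a non-asymptotic lower bound for every fixed feature map, valid for any latent distribution of relative amplitude $\rho<1/3$ in normalized Gaussian noise. For $k\le n$ and $\rho<1/5$, the RFM matches it up to a factor $1+\mathcal O(\rho)$ in signal strength.
2. We find the exact limit of the optimal error in (2) when $\theta/\sqrt n$ converges and $\theta\alpha^2\to\infty$. If $\theta=o(\sqrt n)$, one explicit activation is optimal for all links at once.
3. We give a necessary and sufficient condition on $(\theta,\alpha)$ for $\mathcal O(n)$ fixed features to outperform the best affine predictor in (2).

## 2 RELATED WORK

Ghorbani et al. (2020) showed, in a related spiked model, that an RFM approximates degree $p$ once its width exceeds the $p$-th power of an effective dimension. Their result excludes the critical widths. Ba et al. (2023) obtained the threshold $\beta=1-1/p$ for kernel ridge regression in the aligned case of (2). Refinetti et al. (2021) and Cranston et al. (2026) studied random features on mixtures that are not linearly separable. For isotropic data, Hu et al. (2024) treated polynomial scalings, and Wang & Bento (2023) optimized the activation. These works concern particular families of features or kernels.

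Lower bounds for arbitrary feature spaces appear in Barron (1993), Kamath et al. (2020), Allen-Zhu & Li (2020) and Hsu et al. (2021). They use near-orthogonality under a common input distribution. Daniely & Malach (2020) let the distribution depend on the target, but it contains a fixed uniform component. A recent preprint (arXiv:2612.25634) considers representations chosen from the input distribution, with the unknown direction orthogonal to the spike. In our setting the spike itself is unknown.

Our proof shifts a correlation by adding common randomness. This device comes from Hadar et al. (2019), who used it to study correlation estimation under a communication constraint. Here it is combined with a rank constraint and applied to derivatives of all orders. The upper bounds use the familiar Monte Carlo construction of a readout (Barron, 1993), with its variance controlled by hypercontractivity.

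## 3 PRELIMINARIES

**Notations** Let $h_j$ be the orthonormal Hermite polynomials, and set $\tilde\mu_j=\mathbb E[\sigma_*(z)h_j(z)]$ for $z\sim\mathcal N(0,1)$. Vectors and tensors carry the Euclidean norm. We write a polynomial or power series on $\mathbb R^d$ as $M(\mathbf v)=\sum_j\langle M_j,\mathbf v^{\otimes j}\rangle$ with symmetric tensors $M_j$, and define

$$[M]_\lambda:=\sum_{j\ge1}\lambda^j\|M_j\|.$$

We use three standard facts (O'Donnell, 2014, Chapter 11). Let $Z,Z'$ be jointly Gaussian and standard, with correlation $t$.

- *Mehler's formula.* We have $\mathbb E[h_j(Z)h_l(Z')]=\delta_{jl}t^j$. For $|t|<1$, the density of $(Z,Z')$ relative to an independent pair is $\sum_jt^jh_j(Z)h_j(Z')$.
- *Two-function hypercontractivity.* For $t\ge0$, $\mathbb E[A(Z)B(Z')]\le\|A\|_{L^{1+t}}\|B\|_{L^{1+t}}$.
- *Hypercontractivity.* A Gaussian polynomial $A$ with Hermite components $A_j$ of degree $j$ satisfies $\|A\|_{L^q}^2\le\sum_j(q-1)^j\|A_j\|_{L^2}^2$ for $q\ge2$.

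**Assumptions** Assumption (A.1) is always in force. Assumptions (A.2) and (A.3) are two alternative data models.

(A.1) A *predictor of width $k$* is $\hat y=b+\boldsymbol\omega^T\boldsymbol\phi(\mathbf x)$. The measurable map $\boldsymbol\phi:\mathbb R^n\to\mathbb R^k$ does not depend on the orientation, while $(b,\boldsymbol\omega)$ is any measurable function of it. Both may depend on all other model parameters and on an independent random seed. We set
$$\mathcal E_k^*:=\inf_{\hat y}\mathbb E(y-\hat y)^2,$$
where the expectation includes the orientation.

(A.2) *Latent signal data.* The pair $(\mathbf u,y)\in\mathbb R^d\times\mathbb R$ has any law with $\|\mathbf u\|\le\rho<1$ and $\mathbb Ey^2<\infty$, and
$$\mathbf x=\mathbf G\mathbf u+\sqrt{1-\|\mathbf u\|^2}\,\mathbf g.\tag{3}$$
The orientation $\mathbf G\in\mathbb R^{n\times d}$ and the noise $\mathbf g\in\mathbb R^n$ have i.i.d. $\mathcal N(0,1)$ entries, independent of each other and of $(\mathbf u,y)$.

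(A.3) *Spiked covariance data.* The data follow (2), with $\alpha\in[0,1]$ and a fixed $\sigma_*\in L^2(\mathcal N(0,1))$. The orientation $(\boldsymbol\gamma,\boldsymbol\xi)$ is uniform among pairs of unit vectors with inner product $\alpha$.

(A.4) As $n\to\infty$, we have $\theta\to\infty$ and $\varepsilon:=\theta/n\to0$. For a fixed integer $p\ge1$, $k\varepsilon^p\to\psi\in(0,\infty]$ and $k\varepsilon^{p+1}\to0$. We read $1/\infty$ as $0$.

**Discussion of Assumptions** A training set is a function of the orientation and an independent seed. Lower bounds on $\mathcal E_k^*$ therefore hold for every way of training the readout, with any number of samples. They cover untrained networks of any depth and place no restriction on the size of the weights. They do not cover features built from the data, such as principal components or kernel sections at training points. Our upper bounds concern the best readout, and we do not claim that ridge regression with $\mathcal O(n)$ samples attains them.

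Model (A.2) includes Gaussian mixtures and noisy manifolds of any dimension. Its noise is scaled so that $\|\mathbf x\|$ is independent of $\mathbf u$. In (A.3) the norm can be informative, which changes the answer once $\theta$ reaches $\sqrt n$.

## 4 MAIN RESULTS

Section 4.1 compares the RFM with all feature maps at finite size. Section 4.2 passes to the limit, where the upper and lower bounds coincide. Section 4.3 treats spiked covariance data.

### 4.1 OPTIMALITY OF RANDOM FEATURES UNDER LATENT SIGNAL DATA

For $k\le n$, fix any $\mathbf F$ with orthonormal rows. Let $\mathcal E_k^{\rm RF}$ be the infimum in (A.1) over the maps $\boldsymbol\phi(\mathbf x)=\sigma(\mathbf F\mathbf x)$ with polynomial $\sigma$. Define

$$\Psi_k(\lambda):=\inf_{M\text{ polynomial}}\Big\{\mathbb E\big(y-M(\mathbf u)\big)^2+\frac1k[M]_\lambda^2\Big\}.\tag{4}$$

**Theorem 1.** *Suppose (A.2).*

*(i) If $\rho<1/3$, then $\mathcal E_k^*\ge\Psi_k(1-2\rho)$ for all $n,d,k$.*

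*(ii) If $k\le n$, then $\mathcal E_k^*\le\mathcal E_k^{\rm RF}\le\Psi_k(1+2\rho)$.*

*(iii) If $k\le n$ and $\rho<1/5$, then $\mathcal E_k^{\rm RF}$ for the pair $(\mathbf u/(1-4\rho),y)$ is at most $\mathcal E_k^*$ for the pair $(\mathbf u,y)$.*

*Proof.* See Appendix A for (i), and Appendix B for (ii) and (iii).

**Proof Approach** Given $\mathbf u$, the rows of $(\mathbf G,\mathbf x)$ are Gaussian with correlation vector $\mathbf u$. We attribute this correlation to a common Gaussian component. Conditioning on that component makes $\mathbf G$ and $\mathbf x$ independent without increasing the rank of the predictor. The derivatives of the mean prediction then become inner products with a kernel of operator norm at most one. They are therefore bounded by $\sqrt k$ times the standard deviation of the predictor. $\square$

The activation in (ii) is explicit. For a polynomial $M$ in (4), it is $\sigma=\sum_{j\ge1}\|M_j\|^{1/2}h_j$.

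### 4.2 EXACT ERROR IN THE HIGH-DIMENSIONAL LIMIT

**Corollary 2.** *Suppose (A.2) and (A.4), with $\mathbf u=\sqrt\varepsilon\,\mathbf s$, where $d$ and the law of $(\mathbf s,y)$ are fixed and $\mathbf s$ is bounded. Then*

$$\mathcal E_k^*\longrightarrow\inf_{\deg M\le p}\Big\{\mathbb E\big(y-M(\mathbf s)\big)^2+\frac{\|M_p\|^2}{\psi}\Big\}.\tag{5}$$

*The limit is attained by an RFM with i.i.d. Gaussian weights applied to $\mathbf x/\|\mathbf x\|$. The restriction $k\le n$ is not needed.*

*Proof.* See Appendix B. $\square$

For example, consider the XOR mixture, with $\mathbf s$ uniform on $\{\pm2^{-1/2}\}^2$ and $y=2s_1s_2$. When $k\theta^2/n^2\to\psi\in(0,\infty)$, the best error of any fixed feature map tends to $2/(2+\psi)$.

### 4.3 THE BEST FEATURE MAP UNDER SPIKED COVARIANCE

**Theorem 3.** *Suppose (A.3) and (A.4), with $\theta\alpha^2\to\infty$ and $\theta/\sqrt n\to\tau\in[0,\infty)$. Let $z,\zeta$ be independent standard Gaussians, and put $r=\tau z^2+\sqrt2\,\zeta$. Then*

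$$\mathcal E_k^*\longrightarrow\inf_{c_0,\dots,c_p}\mathbb E\Big[\Big(\sigma_*(z)-\sum_{j=0}^pc_j(r)z^j\Big)^2+\frac{c_p(r)^2}{\psi}\Big],\tag{6}$$

*where the infimum is over measurable functions. If $\tau=0$, the limit equals*

$$\frac{\tilde\mu_p^2}{1+p!\,\psi}+\sum_{j>p}\tilde\mu_j^2.\tag{7}$$

*In that case it is attained, for every $\sigma_*$, by the RFM (1) with independent rows $\mathbf f_i\sim\mathcal N(0,\mathbf I_n/(n+\theta))$ and activation*

$$\sigma=\sum_{j=0}^p\varepsilon^{(p-j)/4}h_j.\tag{8}$$

*Proof.* See Appendix C. $\square$

The variable $r$ is the limit of $(\|\mathbf x\|^2-n)/\sqrt n$. When $\tau>0$, the optimum is attained by random features whose Hermite coefficients depend on this statistic.

**Remark 4.** The optimal readout in Appendix C depends on the orientation only through $\boldsymbol\gamma$. The same computation applies to any unit estimate $\hat{\boldsymbol\gamma}$, obtained from separate data, with $\hat{\boldsymbol\gamma}^T\boldsymbol\gamma\to1$ in probability.

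## 5 WHEN FIXED FEATURES CAN OUTPERFORM LINEAR MODELS

Demir & Doğan (2024) identify input-label correlation as the source of nonlinear gains. Theorem 1 shows which correlations are necessary.

**Corollary 5.** *Suppose (A.2) with $\rho<1/3$, and let $e$ be the residual of the best affine fit of $y$ on $\mathbf u$. Then*

$$\mathbb Ee^2-\mathcal E_k^*\le k\sup_{j\ge2}\frac{\|\mathbb E[e\,\mathbf u^{\otimes j}]\|^2}{(1-2\rho)^{2j}}\le k\Big(\frac\rho{1-2\rho}\Big)^4\mathbb Ee^2.$$

*Proof.* Call the supremum $S^2$. Since $e$ is orthogonal to affine functions,
$$\mathbb E(y-M(\mathbf u))^2\ge\mathbb Ee^2-2\mathbb E[eM(\mathbf u)]\ge\mathbb Ee^2-2S[M]_{1-2\rho}.$$
Add $[M]_{1-2\rho}^2/k$, minimize, and apply Theorem 1(i). The second inequality follows from $\|\mathbb E[e\,\mathbf u^{\otimes j}]\|^2\le\rho^{2j}\mathbb Ee^2$. $\square$

For model (2), we obtain a complete criterion. The best affine predictor has error $\mathcal E_{\rm lin}=\sum_{j\ge2}\tilde\mu_j^2$.

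**Theorem 6.** *Suppose (A.3), with $\sigma_*$ not affine and $k=\mathcal O(n)$.*

*(i) If $\theta/\sqrt n\to0$ or $(1+\theta)\alpha^2\to0$, then $\liminf\mathcal E_k^*\ge\mathcal E_{\rm lin}$.*

*(ii) If $k\ge2n$ and both $\theta/\sqrt n$ and $\theta\alpha^2$ are bounded away from zero, then $\limsup\mathcal E_k^*<\mathcal E_{\rm lin}$. If moreover both tend to infinity, then $\mathcal E_k^*\to0$.*

*Proof.* See Appendix D. $\square$

Thus, in the range $\beta<1/2$ analyzed by Demir & Doğan (2024), no alignment allows $\mathcal O(n)$ fixed features to beat the best affine predictor in the limit. This does not conflict with an equivalence between trained models, and their linear benchmark is itself a trained RFM. Most of their synthetic experiments use $\theta=\sqrt n$. For fixed $\alpha>0$, this is the case $\tau=1$, $p=2$, $\psi=\lim k/n$ of (6).

## 6 CONCLUSION

For a randomly oriented signal that is small relative to isotropic Gaussian noise, the best fixed feature map is described by a penalized polynomial regression on the latent signal. In the regimes of Corollary 2 and of Theorem 3 with $\tau=0$, a one-layer RFM attains this optimum, including the constant. Its limitations there are shared by every fixed representation of the same width. The exact optimum at constant relative signal amplitude, and under classification loss, remains open.

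## A PROOF OF THE LOWER BOUND FOR ALL FEATURE MAPS

In all lower bounds we condition on the seed, so predictors are deterministic. Let $Q_{\mathbf u}$ be the law of $(\mathbf G,\mathbf x)$ in (3) for a fixed $\mathbf u$.

**Lemma 7 (Cramér–Rao inequality for low rank).** *Let $a=\|\mathbf u\|<1$, and let $\hat y\in L^2(Q_{\mathbf u})$ be a predictor of width $k$. For $\|\mathbf v-\mathbf u\|<1-a$, the mean $M(\mathbf v):=\mathbb E_{Q_{\mathbf v}}\hat y$ exists and equals $\sum_j\langle D_j,(\mathbf v-\mathbf u)^{\otimes j}\rangle$, for symmetric tensors $D_j$ satisfying*

$$\sum_{j\ge1}(1-a)^j\|D_j\|\le\sqrt{k\operatorname{Var}_{Q_{\mathbf u}}(\hat y)}.\tag{9}$$

*Proof.* *Common randomness.* Write $\mathbf u=a\mathbf e_0$ with $\|\mathbf e_0\|=1$. Let $\mathbf W\in\mathbb R^{n\times d}$ be standard Gaussian and independent of $(\mathbf G',\mathbf x')\sim Q_{\mathbf w}$, where $\|\mathbf w\|<1$. Set

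$$\mathbf G=\sqrt a\,\mathbf W+\sqrt{1-a}\,\mathbf G',\qquad\mathbf x=\sqrt a\,\mathbf W\mathbf e_0+\sqrt{1-a}\,\mathbf x'.$$

Comparing covariances gives $(\mathbf G,\mathbf x)\sim Q_{\mathbf u+(1-a)\mathbf w}$. Write $\mathbb E_0$ for expectation when $\mathbf w=0$. In that case $\mathbf W,\mathbf G',\mathbf x'$ are independent and $(\mathbf G,\mathbf x)\sim Q_{\mathbf u}$.

*Expansion of the mean.* For a multi-index $\mathbf i\in\mathbb N^n$, let $h_{\mathbf i}$ be the product Hermite polynomial. For unit vectors $\mathbf e,\mathbf e'$, Mehler's formula gives

$$\mathbb E[h_{\mathbf i}(\mathbf G'\mathbf e)h_{\mathbf i'}(\mathbf G'\mathbf e')]=\delta_{\mathbf i\mathbf i'}(\mathbf e^T\mathbf e')^{|\mathbf i|}.$$

The tensors $\mathbf e^{\otimes j}$ span the symmetric tensors of order $j$. Hence $\mathbf e^{\otimes|\mathbf i|}\mapsto h_{\mathbf i}(\mathbf G'\mathbf e)$ extends to a linear isometry $T\mapsto A_{\mathbf i}[T]$ into $L^2(\mathbf G')$. Distinct multi-indices give orthogonal ranges. Define

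$$K_j[T]:=\sum_{|\mathbf i|=j}A_{\mathbf i}[T](\mathbf G')\,h_{\mathbf i}(\mathbf x').$$

Mehler's formula, applied to each row, shows that $dQ_{\mathbf w}/dQ_0=\sum_jK_j[\mathbf w^{\otimes j}]$, with convergence in $L^2(Q_0)$. Define $D_j$ by

$$(1-a)^j\langle D_j,T\rangle=\mathbb E_0\big[\hat y\,K_j[T]\big].$$

Since $\mathbb E_0\hat y^2<\infty$, the mean $M(\mathbf u+(1-a)\mathbf w)=\mathbb E_0[\hat y\,dQ_{\mathbf w}/dQ_0]$ exists and has the stated expansion.

*The rank bound.* Fix $J$ and let $K=\sum_{j=1}^JK_j[D_j/\|D_j\|]$, omitting terms with $D_j=0$. This kernel pairs an orthonormal family in $L^2(\mathbf G')$ with one in $L^2(\mathbf x')$. Its operator norm is therefore at most one. It also has mean zero in $\mathbf x'$.

Put $\hat y^\circ=\hat y-\mathbb E_0[\hat y\mid\mathbf W,\mathbf G']$ and fix $\mathbf W$. For almost every $\mathbf G'$, the function $\mathbf x'\mapsto\hat y$ is a square-integrable element of the span of the constant and the $k$ features. This span does not depend on $\mathbf G'$. Thus $\hat y^\circ$ is a kernel in $(\mathbf G',\mathbf x')$ of rank at most $k$, and its nuclear norm is at most $\sqrt k$ times its $L^2$ norm. It follows that

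$$\sum_{j=1}^J(1-a)^j\|D_j\|=\mathbb E_0[\hat y^\circ K]\le\sqrt k\;\mathbb E\sqrt{\mathbb E_0[(\hat y^\circ)^2\mid\mathbf W]}\le\sqrt{k\operatorname{Var}_{Q_{\mathbf u}}(\hat y)}.$$

Let $J\to\infty$. $\square$

*Proof of Theorem 1(i).* Take a predictor with finite error. It belongs to $L^2(Q_{\mathbf u})$ for almost every $\mathbf u$. Given $\mathbf u$, it is independent of $y$, so

$$\mathbb E(y-\hat y)^2=\mathbb E\big(y-M(\mathbf u)\big)^2+\mathbb E\operatorname{Var}_{Q_{\mathbf u}}(\hat y).\tag{10}$$

Fix such a $\mathbf u$, with $a=\|\mathbf u\|\le\rho$. Since $1-2\rho+a\le1-a$, bound (9) lets us re-expand the series of Lemma 7 about the origin on the ball $\|\mathbf v\|<1-2\rho$. The new coefficients satisfy $\|M_j\|\le\sum_{l\ge j}\binom lja^{l-j}\|D_l\|$. Therefore

$$[M]_{1-2\rho}\le\sum_{l\ge1}(1-2\rho+a)^l\|D_l\|\le\sqrt{k\operatorname{Var}_{Q_{\mathbf u}}(\hat y)}.$$

The $M_j$ are the Taylor coefficients of $\mathbf v\mapsto\mathbb E_{Q_{\mathbf v}}\hat y$ at the origin, so they do not depend on $\mathbf u$. Hence (10) is at least $\mathbb E(y-M(\mathbf u))^2+[M]_{1-2\rho}^2/k$.

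Since $\rho<1-2\rho$, the Taylor polynomials of $M$ converge uniformly on $\|\mathbf v\|\le\rho$. Truncation does not increase $[M]_{1-2\rho}$. The last expression is therefore at least $\Psi_k(1-2\rho)$. $\square$

## B RANDOM FEATURES ATTAIN THE LOWER BOUND

**Lemma 8.** *For every polynomial $M$ on $\mathbb R^d$, there are polynomials $\sigma$ on $\mathbb R$ and $\Omega$ on $\mathbb R^d$ with the following property. If $\mathbf v\sim\mathcal N(0,\mathbf I_d)$ and $Z\sim\mathcal N(0,1)$ are jointly Gaussian with $\mathbb E[Z\mathbf v]=\mathbf u$, then*

$$\mathbb E[\Omega(\mathbf v)\sigma(Z)]=M(\mathbf u)-M_0,\qquad\mathbb E[\Omega(\mathbf v)^2\sigma(Z)^2]\le[M]^2_{1+2\|\mathbf u\|}.$$

*Proof.* Let $T\mapsto h_j[T]$ be the linear isometry with $h_j[\mathbf e^{\otimes j}](\mathbf v)=h_j(\mathbf e^T\mathbf v)$ for unit $\mathbf e$. Summing over $j\ge1$ with $M_j\neq0$, set

$$\sigma=\sum_j\|M_j\|^{1/2}h_j,\qquad\Omega=\sum_j\|M_j\|^{-1/2}h_j[M_j].$$

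Mehler's formula gives $\mathbb E[h_j[T](\mathbf v)h_l(Z)]=\delta_{jl}\langle T,\mathbf u^{\otimes j}\rangle$, which proves the identity.

For the inequality, let $a=\|\mathbf u\|$. The variable $Z$ depends on $\mathbf v$ only through its component along $\mathbf u$. Condition $\Omega^2$ on that component, and apply two-function hypercontractivity and Jensen's inequality. This gives

$$\mathbb E[\Omega^2\sigma^2]\le\|\Omega\|^2_{L^{2+2a}}\|\sigma\|^2_{L^{2+2a}}.$$

By hypercontractivity, each factor is at most $\sum_{j\ge1}(1+2a)^j\|M_j\|$. $\square$

*Proof of Theorem 1(ii) and (iii).* Given $\mathbf u$, orthonormality of the rows makes the pairs $(\mathbf G^T\mathbf f_i,\mathbf f_i^T\mathbf x)$ independent copies of $(\mathbf v,Z)$. The predictor

$$M_0+\frac1k\sum_{i=1}^k\Omega(\mathbf G^T\mathbf f_i)\,\sigma(\mathbf f_i^T\mathbf x)$$

thus has conditional mean $M(\mathbf u)$ and conditional variance at most $[M]_{1+2\rho}^2/k$. Now (10) gives (ii).

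For (iii), the amplified signal has norm at most $\rho'=\rho/(1-4\rho)<1$. The polynomial $M'(\mathbf v)=M((1-4\rho)\mathbf v)$ takes the value $M(\mathbf u)$ at the amplified signal, and $[M']_{1+2\rho'}=[M]_{1-2\rho}$. Combine (ii) for the amplified signal with (i) for the original one. $\square$

*Proof of Corollary 2.* Suppose $\|\mathbf s\|\le L$, and put $\lambda=1-2L\sqrt\varepsilon$. For large $n$, Theorem 1(i) in the variable $\mathbf s$ reads

$$\mathcal E_k^*\ge\inf_M\Big\{\mathbb E(y-M(\mathbf s))^2+\frac1k[M]^2_{\lambda/\sqrt\varepsilon}\Big\}.$$

By comparison with $M=0$, only polynomials with $[M]^2_{\lambda/\sqrt\varepsilon}\le k\mathbb Ey^2$ matter. On $\|\mathbf s\|\le L$, their terms of degree above $p$ sum in absolute value to at most

$$(L\sqrt\varepsilon/\lambda)^{p+1}\sqrt{k\mathbb Ey^2}\longrightarrow0.$$

The penalty is at least $\lambda^{2p}\|M_p\|^2/(k\varepsilon^p)$. This proves the lower bound in (5).

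For the upper bound, take independent $\mathbf f_i\sim\mathcal N(0,\mathbf I_n)$. Set $\mathbf A=\mathbf G(\mathbf G^T\mathbf G)^{-1/2}$ and $\hat{\mathbf x}=\mathbf x/\|\mathbf x\|$. Given $(\mathbf G,\mathbf x)$, the pairs $(\mathbf A^T\mathbf f_i,\mathbf f_i^T\hat{\mathbf x})$ are independent and satisfy Lemma 8 with correlation vector

$$\hat{\mathbf u}=\mathbf A^T\hat{\mathbf x}=\frac{(\mathbf G^T\mathbf G)^{1/2}\mathbf u+\sqrt{1-\|\mathbf u\|^2}\,\mathbf A^T\mathbf g}{\|\mathbf x\|}.$$

Since $d$ is fixed and $\theta\to\infty$, we have $\hat{\mathbf u}/\sqrt\varepsilon\to\mathbf s$ in every $L^q$. Apply Lemma 8 to $M(\cdot/\sqrt\varepsilon)$, where $\deg M\le p$, and average over the neurons as above. The resulting error is at most

$$\mathbb E\big(y-M(\hat{\mathbf u}/\sqrt\varepsilon)\big)^2+\frac1k\mathbb E[M]^2_{(1+2\|\hat{\mathbf u}\|)/\sqrt\varepsilon}\longrightarrow\mathbb E(y-M(\mathbf s))^2+\frac{\|M_p\|^2}\psi.\qquad\square$$

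## C PROOF OF THE EXACT ERROR UNDER SPIKED COVARIANCE

Write $\boldsymbol\xi=\alpha\boldsymbol\gamma+\sqrt{1-\alpha^2}\,\boldsymbol\xi_\perp$, where $(\boldsymbol\gamma,\boldsymbol\xi_\perp)$ is a uniformly random orthonormal pair. Then $z=\boldsymbol\gamma^T\mathbf x/\sqrt{1+\theta}$ and $z_\perp=\boldsymbol\xi_\perp^T\mathbf x$ are independent standard Gaussians, and

$$y=\sigma_*\big(\kappa z+\sqrt{1-\kappa^2}\,z_\perp\big),\qquad\kappa=\alpha\sqrt{\frac{1+\theta}{1+\theta\alpha^2}}.\tag{11}$$

Let $t=\boldsymbol\gamma^T\hat{\mathbf x}$ and $r_n=(\|\mathbf x\|^2-n)/\sqrt n$. Under the hypotheses of Theorem 3, we have $\kappa\to1$, $t/\sqrt\varepsilon-z\to0$ in probability, and $(z,r_n)\to(z,r)$ in law.

The square roots of $\mathcal E_k^*$, of the best RFM error, and of the limit in (6) are 1-Lipschitz functions of the label in $L^2$. We may therefore assume that $\sigma_*$ is bounded and Lipschitz. For the same reason, we may replace $y$ by $\sigma_*(z)$ or by $\sigma_*(t/\sqrt\varepsilon)$. The vector $\boldsymbol\xi_\perp$ can then be generated from $\boldsymbol\gamma$ and the seed.

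The lower bound takes three steps, and the fourth step gives the upper bound.

**Step 1: conditioning on the norm.** Fix a deterministic sequence of values $r_n\to r$, and condition on the corresponding norms $R_n=(n+r_n\sqrt n)^{1/2}$. The pair $(\boldsymbol\gamma,\hat{\mathbf x})$ remains rotation invariant, and $t$ has density

$$p_n(t)=\frac{\nu_0(t)e^{\beta_nt^2}}{Z_n},\qquad\nu_0(t)=C_n(1-t^2)^{(n-3)/2},\qquad\beta_n=\frac{\theta R_n^2}{2(1+\theta)}.$$

Here $Z_n$ and $C_n$ are normalizing constants, $C_n\sim\sqrt{n/(2\pi)}$, and $\beta_n\sim n/2$. At $t=\sqrt\varepsilon\,s$,

$$\frac{n-3}2\log(1-t^2)+\beta_nt^2\longrightarrow-\frac{s^2}2+\frac{\tau rs^2}2-\frac{\tau^2s^4}4$$

locally uniformly in $s$. Since $\log(1-t^2)\le-t^2-t^4/2$, the left side is at most $C-s^2/4$ for large $n$. Dominated convergence gives $Z_n=\mathcal O(\sqrt\theta)$. It also shows that the density of $t/\sqrt\varepsilon$ converges locally uniformly to

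$$\pi_r(s)\propto\exp\big(-s^2/2-(r-\tau s^2)^2/4\big).$$

This is the conditional density of $z$ given $r$.

**Step 2: comparison with latent signal data.** Fix $L>1$. Let $I_L=\{s:1/L\le|s|\le L\}$ and $\Pi_L=\int_{I_L}\pi_r$. Draw $s$ from $\pi_r$ conditioned on $I_L$. Then draw $(\mathbf G,\mathbf x')\sim Q_u$ with $d=1$ and $u=\sqrt\varepsilon s$.

Let $t'$ be the cosine of the angle between $\mathbf G$ and $\mathbf x'$. Write $\nu_u$ for its density given $u$, and $\bar\nu$ for its unconditional density. We claim that

$$\bar\nu(t)\le\big(\Pi_L^{-1}+o(1)\big)\,p_n(t)\quad\text{uniformly on }(-1,1).\tag{12}$$

A pointwise bound is needed because the features may be unbounded.

We first derive the classical density of the sample correlation. Put $S=(\|\mathbf G\|^2+\|\mathbf x'\|^2)/2$ and $B=\|\mathbf G\|\|\mathbf x'\|/S\in[0,1]$. Under $Q_0$, the variables $S,B,t'$ are independent and $S\sim{\rm Gamma}(n,1)$. Moreover,

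$$\frac{dQ_u}{dQ_0}=(1-u^2)^{-n/2}\exp\Big(S\,\frac{ut'B-u^2}{1-u^2}\Big).$$

Integrating over $S$ yields

$$\nu_u(t)=\nu_0(t)\,(1-u^2)^{n/2}\,\mathbb E(1-utB)^{-n}.$$

Suppose first that $|t|>4L\sqrt\varepsilon$. Then $|ut|\le t^2/4$ and $|ut|=o(1)$, so $\nu_u/\nu_0\le e^{0.3nt^2}$ for large $n$. Step 1 gives $p_n/\nu_0\ge c\,\theta^{-1/2}e^{0.4nt^2}$. Hence

$$\bar\nu(t)/p_n(t)\le C\sqrt\theta\,e^{-1.6L^2\theta}\longrightarrow0.$$

Now suppose that $|t|\le4L\sqrt\varepsilon$. If $ut<0$, then $\nu_u(t)\le C_ne^{-\theta/(2L^2)}$. If $ut\ge0$, then $B\le1$ and the identity $(1-u^2)(1-t^2)=(1-ut)^2-(t-u)^2$ give

$$\nu_u(t)\le C_n(1-t^2)^{-3/2}e^{-n(t-u)^2/2}.$$

On $[-4L,4L]$, the density of $t'/\sqrt\varepsilon$ is therefore at most

$$(1+o(1))\,\Pi_L^{-1}\,\big(\pi_r*\mathcal N(0,1/\theta)\big)+\mathcal O\big(\sqrt\theta e^{-\theta/(2L^2)}\big).$$

This converges uniformly to $\pi_r/\Pi_L$. Since $\pi_r$ is positive and continuous, Step 1 completes the proof of (12).

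**Step 3: the lower bound.** The law of a rotation-invariant pair of unit vectors is determined by the law of its inner product. Thus (12) also compares the laws of the two pairs of directions. For any predictor $\hat y(\boldsymbol\gamma,\mathbf x)$, the error conditional on $\|\mathbf x\|=R_n$ is consequently at least

$$(\Pi_L-o(1))\;\mathbb E\Big[\sigma_*\Big(\frac{t'}{\sqrt\varepsilon}\Big)-\hat y\Big(\frac{\mathbf G}{\|\mathbf G\|},\frac{R_n\mathbf x'}{\|\mathbf x'\|}\Big)\Big]^2.$$

The second term in the bracket is a predictor of width $k$ for model (A.2). Since $t'=u+\mathcal O_{\mathbb P}(n^{-1/2})$, the first term differs from $\sigma_*(s)$ by $o(1)$ in $L^2$. By Corollary 2, the lower limit of the conditional error is at least

$$\min_{c_0,\dots,c_p\in\mathbb R}\int_{I_L}\Big[\Big(\sigma_*(s)-\sum_jc_js^j\Big)^2+\frac{c_p^2}\psi\Big]\pi_r(s)\,ds.$$

As $L\to\infty$, this finite-dimensional quadratic problem converges to the same problem on $\mathbb R$, whose quadratic part is positive definite. Its minimum therefore converges to the corresponding minimum $J(r)$.

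The resulting bound $J(r)$ holds along every sequence $r_n\to r$. Skorokhod's representation and Fatou's lemma give $\liminf\mathcal E_k^*\ge\mathbb EJ(r)$, which is the right side of (6).

**Step 4: the upper bound.** The minimizers defining $J(r)$ are continuous in $r$. Multiplying them by continuous cutoffs shows that bounded continuous $c_j$ suffice in (6). For such functions, take independent $\mathbf f_i\sim\mathcal N(0,\mathbf I_n/(n+\theta))$ and set

$$\phi_i(\mathbf x)=\sum_{l=0}^pc_l(r_n)\,\varepsilon^{(p-l)/4}h_l(\mathbf f_i^T\mathbf x),\qquad\omega_i=\frac1k\sum_{j=0}^p\varepsilon^{-(p+j)/4}h_j\big(\sqrt{n+\theta}\,\mathbf f_i^T\boldsymbol\gamma\big).$$

Let $\delta=\|\mathbf x\|^2/(n+\theta)-1$. If $l-j$ is a nonnegative even integer, Gaussian integration by parts gives

$$\mathbb E_{\mathbf f}\big[h_j(\sqrt{n+\theta}\,\mathbf f^T\boldsymbol\gamma)\,h_l(\mathbf f^T\mathbf x)\big]=C_{jl}\Big(\frac{\boldsymbol\gamma^T\mathbf x}{\sqrt{n+\theta}}\Big)^j\delta^{(l-j)/2},\qquad C_{jj}=1.$$

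Otherwise the expectation is zero. The $(j,l)$ contribution to $\mathbb E_{\mathbf F}[\boldsymbol\omega^T\boldsymbol\phi]$ is therefore

$$(1+o(1))\,C_{jl}\,c_l(r_n)\,z^j\,(\delta/\sqrt\varepsilon)^{(l-j)/2}.$$

In every $L^q$, we have $\delta=\mathcal O(\varepsilon+n^{-1/2})=o(\sqrt\varepsilon)$. So the mean prediction is $\sum_jc_j(r_n)z^j+o(1)$ in $L^2$.

The expected variance over $\mathbf F$ is at most $k\,\mathbb E[\omega_1^2\phi_1^2]$. The terms of degree $p$ dominate both factors. Given $(\boldsymbol\gamma,\mathbf x)$, the covariance of their two Gaussian arguments tends to the identity in every $L^q$. Hence

$$k\,\mathbb E[\omega_1^2\phi_1^2]=\frac{\mathbb Ec_p(r_n)^2+o(1)}{k\varepsilon^p}.$$

Adding squared bias and variance proves (6).

If $\tau=0$, then $r$ is independent of $z$ and the optimal $c_j$ are constants. Move $c_j$ from the features to the $j$-th term of the readout. The same computation applies, and the activation is now (8).

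Finally, suppose the polynomial $\sum_jc_jz^j$ has coefficient $a$ on $h_p$, so that $c_p=a/\sqrt{p!}$. Lower degrees are fitted at no cost. Minimizing $(\tilde\mu_p-a)^2+a^2/(p!\,\psi)$ gives (7). $\square$

## D PROOF OF THE CRITERION FOR OUTPERFORMING LINEAR MODELS

We keep the notation of (11).

**Lemma 9.** *Fix integers $a,b\ge0$ with $j=a+b\ge1$. Suppose that $\theta\le\sqrt n$ or $a=0$. For large $n$, every predictor of width $k$ satisfies*

$$\big(\mathbb E[\hat y\,h_a(z)h_b(z_\perp)]\big)^2\le C_j\sqrt k\,(1+\theta)^a\,n^{-j/2}\,\mathbb E\hat y^2.$$

*Proof.* Let $\mathbf U=(\boldsymbol\gamma,\boldsymbol\xi_\perp)$. Write $\mathbf x=\mathbf w+\mathbf g/\sqrt2$, where $\mathbf w\sim\mathcal N(0,\mathbf I_n/2+\theta\boldsymbol\gamma\boldsymbol\gamma^T)$ given $\mathbf U$, and $\mathbf g$ is an independent standard Gaussian vector. Put $T(\mathbf U,\mathbf g)=h_a(\boldsymbol\gamma^T\mathbf g)h_b(\boldsymbol\xi_\perp^T\mathbf g)$. By Mehler's formula,

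$$\mathbb E[T\mid\mathbf U,\mathbf x]=2^{-j/2}(1+\theta)^{-a/2}h_a(z)h_b(z_\perp).\tag{13}$$

Given $\mathbf w$, the variables $\mathbf U$ and $\mathbf g$ are independent. The kernel $T$ has mean zero in $\mathbf g$, and $\hat y$ has rank at most $k$ after centering in $\mathbf g$. Hölder's inequality for Schatten norms gives

$$|\mathbb E[\hat yT\mid\mathbf w]|\le k^{1/4}\,\mathbb E[\hat y^2\mid\mathbf w]^{1/2}\,\|T\|_{S_4}.\tag{14}$$

If $\mathbf U'$ is a conditionally independent copy of $\mathbf U$ given $\mathbf w$, then

$$\|T\|_{S_4}^4=\mathbb E\Big[\big(\mathbb E_{\mathbf g}[T(\mathbf U,\mathbf g)T(\mathbf U',\mathbf g)]\big)^2\,\Big|\,\mathbf w\Big].$$

By Wick's formula, the inner expectation is a fixed homogeneous polynomial of degree $j$ in the entries of $\mathbf U^T\mathbf U'$. If $a=0$, it involves only $\boldsymbol\xi_\perp^T\boldsymbol\xi_\perp'$.

Split each entry into its part along $\hat{\mathbf w}=\mathbf w/\|\mathbf w\|$ and its orthogonal part. The conditional law of $\mathbf U$ is invariant under rotations fixing $\mathbf w$, so the orthogonal part is $\mathcal O(n^{-1/2})$ in every $L^q$. For the other part, in every $L^q$,

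$$\boldsymbol\gamma^T\hat{\mathbf w}=\mathcal O\big(\sqrt{(1+\theta)/n}\big),\qquad\boldsymbol\xi_\perp^T\hat{\mathbf w}=\mathcal O(n^{-1/2}).$$

Under either hypothesis, every relevant entry is thus $\mathcal O(n^{-1/2})$. It follows that $\mathbb E\|T\|_{S_4}^4\le C_jn^{-j}$. Average (14), apply Cauchy–Schwarz, and use (13). $\square$

*Proof of Theorem 6(i).* By adding zero features, assume $k\asymp n$. Take nearly optimal predictors, so that $\mathbb E\hat y^2$ is bounded. By Bessel's inequality, it suffices to prove that

$$\mathbb E\big[\hat y\,h_j(\kappa z+\sqrt{1-\kappa^2}\,z_\perp)\big]\to0\quad\text{for each }j\ge2.\tag{15}$$

If $(1+\theta)\alpha^2\to0$, then $\kappa\to0$, and Lemma 9 with $a=0$ gives (15).

Suppose instead that $\theta=o(\sqrt n)$. The polynomial in (15) is a combination, with bounded coefficients, of the products $h_a(z)h_b(z_\perp)$ with $a+b=j$. Lemma 9 bounds their squared inner products with $\hat y$ by

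$$C\Big(\frac{1+\theta}{\sqrt n}\Big)^an^{(1-b)/2}.$$

This tends to zero if $b\ge1$. It also does so if $b=0$ and $\theta$ is bounded.

After passing to subsequences, only the case $b=0$, $\theta\to\infty$ remains. Apply Theorem 3 with $\alpha=1$, $\sigma_*=h_j$, $p=1$ and $\psi=\infty$, generating $\boldsymbol\xi_\perp$ from the seed. It gives $\inf_{c\in\mathbb R}\mathbb E(h_j(z)-c\hat y)^2\to1$. Hence $\mathbb E[\hat yh_j(z)]\to0$, which completes (15). $\square$

*Proof of Theorem 6(ii).* Pass to a subsequence along which $\theta/\sqrt n\to\tau\in(0,\infty]$ and $\kappa\to\kappa_0>0$. Given $(z,z_\perp)$, the statistic $\tilde r_n=(\|\mathbf x\|^2-n)/\theta$ converges in law to $\tilde r=z^2+\sqrt2\zeta/\tau$, where $\zeta$ is an independent standard Gaussian.

In the limit, the residual of the best affine predictor has conditional mean

$$g(z)=\sum_{j\ge2}\kappa_0^j\tilde\mu_jh_j(z)$$

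given $z$. This function is nonzero, so its even part or its odd part is nonzero. Thus, for some $i\in\{0,1\}$, the finite signed measure $A\mapsto\mathbb E[g(z)z^i\mathbf 1\{z^2\in A\}]$ is nonzero. Gaussian convolution is injective on such measures. Hence there is a bounded continuous $c$ with

$$\mathbb E[g(z)z^ic(\tilde r)]\neq0.$$

Use the features $\mathbf x$, together with $c(\tilde r_n)$ if $i=0$ or $c(\tilde r_n)\mathbf x$ if $i=1$. There are at most $2n$ of them. With the intercept, their span contains the best affine predictor and $z^ic(\tilde r_n)$. Adding a suitable small multiple of the latter lowers the limiting error strictly below $\mathcal E_{\rm lin}$.

Finally, suppose both $\theta/\sqrt n$ and $\theta\alpha^2$ diverge. Then $\kappa\to1$ and $\tilde r_n-z^2\to0$ in probability. The $n+1$ features $c_0(\tilde r_n)$ and $c_1(\tilde r_n)\mathbf x$ represent $c_0(z^2)+c_1(z^2)z$ in the limit. With $c_0,c_1$ bounded and continuous, these functions are dense in $L^2(\mathcal N(0,1))$. Therefore $\mathcal E_k^*\to0$. $\square$
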